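# Counting Principal Components in an Asymmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal expectile components carry principal component analysis (PCA) from the mean to the tails of a distribution. They are computed by a reweighting algorithm, whose fixed points are called stable solutions. Classical PCA has two of these, the leading eigenvector and its negative. We ask how many there are in an asymmetric norm. If the data are centred at a known point of symmetry, the expected number is exactly two, for every level, sample size, dimension and density. Centring at the expectile, as the definition requires, changes the answer. For $n$ spherical Gaussian observations in dimension proportional to $n$, we find the exponential growth rate of the expected number. We prove that it is positive at every asymmetric level and every aspect ratio. When the level is extreme or the aspect ratio is large, a typical sample also has exponentially many stable solutions, and we determine the exponent up to an absolute constant. We close with an explanation for the failure rate of about 20% reported for the algorithm.

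**Keywords:** principal components; asymmetric norm; expectile; local maxima; Kac–Rice formula.

**JEL Classification:** C38, C61, C63.

## 1 Introduction

The first principal component of a data set is easy to find because the projected variance has no spurious local maxima. When the tails of the data matter more than their centre, Tran, Osipenko and Härdle (2014) propose to maximize the $\tau$-variance instead. This is the asymmetric squared deviation from the $\tau$-expectile of Newey and Powell (1987), and its maximizer is the principal expectile component (PEC).

Their algorithm, PrincipalExpectile, labels each observation as lying above or below the expectile, forms a weighted covariance matrix, and relabels along its leading eigenvector. A direction that reproduces its own labels is a *stable solution*. There are $2^n$ labellings, and the algorithm stops at the first stable one it meets. It is therefore natural to ask how many stable solutions a sample has. To our knowledge this has not been studied.

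Counting local optima by the Kac–Rice formula is well developed for Gaussian random functions, see Fyodorov (2004) and Auffinger, Ben Arous and Černý (2013). Subag (2017) and Belius and Schmidt (2022) treat second moments. The work closest to ours is by Maillard, Ben Arous and Biroli (2020). They give a variational formula for the expected number of critical points of smooth empirical risks, and a nonrigorous one for the typical number. Asgari, Montanari and Saeed (2025) bound the expected number of local minima of such risks. Montanari and Zhou (2024) and Huang, Sellke and Sun (2026) study a different aspect of Gaussian point clouds, namely which projections efficient algorithms can reach.

The $\tau$-variance is not twice differentiable, and the expectile couples all observations, so we derive our formula directly. The main difficulty comes afterwards. A variational formula does not say whether the count grows, and an expectation does not say what happens in a typical sample.

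Our contributions are as follows. Section 2 identifies stable solutions with local maxima. Section 3 shows that with a known centre there are two on average, whatever the symmetric density. Section 4 restores the expectile and proves that for spherical Gaussian data the expected number grows exponentially, for every $\tau\neq1/2$ and every positive finite limit of $p/n$. Section 5 gives bounds of matching order for typical samples, at extreme levels or large $p/n$. Section 6 returns to the algorithm, and Section 7 is a summary.

## 2 Expectiles and stable solutions

### 2.1 Definitions

Replacing $\phi$ by $-\phi$ exchanges $\tau$ and $1-\tau$, apart from ties, so we take $1/2<\tau<1$. Put $a=\tau$ and $b=1-\tau$. Let $w(r)=a$ for $r>0$ and $w(r)=b$ otherwise. We write $r_\pm=\max(\pm r,0)$, and $|\cdot|$ for the Euclidean norm.

The expectile $e(x)$ of $x\in\mathbb R^n$ is the minimizer of $\sum_i w(x_i-e)(x_i-e)^2$. Define the residuals, weighted residuals and label set by
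$$r=x-e(x)\mathbf 1,\qquad u_i=w(r_i)r_i,\qquad S(x)=\{i:r_i>0\}.$$
The expectile is characterized by $\sum_iu_i=0$.

Let $Y$ be the $n\times p$ data matrix with rows $Y_i^\top$, where $n,p\ge2$. The $\tau$-variance in direction $\phi$ is
$$V(\phi)=\frac1n\sum_iw(r_i)r_i^2,\qquad x=Y\phi .$$
For $S\subset\{1,\dots,n\}$, let $w^S$ have entries $a$ on $S$ and $b$ elsewhere. Define
$$Q_S=\operatorname{diag}(w^S)-\frac{w^S(w^S)^\top}{\mathbf 1^\top w^S},\qquad C_S=\frac1nY^\top Q_SY .$$
Then $x^\top Q_Sx=\min_c\sum_iw_i^S(x_i-c)^2$ and $Q_{S(x)}x=u$. The function $V$ is continuously differentiable, with gradient $2C_{S(Y\phi)}\phi$.

**Definition 2.1** (Tran et al., 2014). A unit vector $\phi$ is a *stable solution* if it is a leading eigenvector of $C_{S(Y\phi)}$.

We write $N$ for the number of stable solutions, counting $\phi$ and $-\phi$ separately.

### 2.2 Properties

**Proposition 2.1.** *Every local maximizer of $V$ on the unit sphere is stable. In particular, the PEC is always stable. Conversely, a stable solution with no zero residual is a local maximizer.*

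*Proof.* Let $S=S(Y\phi)$. Nonzero residuals keep their signs near $\phi$, and zero residuals carry the smaller weight in $w^S$. Hence $V(\psi)\ge\psi^\top C_S\psi$ for $\psi$ near $\phi$, with equality at $\phi$. A local maximizer of $V$ is thus a local maximizer of a Rayleigh quotient, and so a leading eigenvector. If no residual vanishes, the two functions agree near $\phi$, which gives the converse. ∎

A large spectral gap restores the classical picture.

**Proposition 2.2.** *Let $\ell_1\ge\ell_2$ be the two largest eigenvalues of the sample covariance matrix $C$. If $a\ell_2<b\ell_1$, then $N=2$.*

*Proof.* Let $v$ be a leading unit eigenvector of $C$. Since $bC\preceq C_S\preceq aC$, we have $V(\pm v)\ge b\ell_1$, while $V\le a\ell_2$ on the equator $\phi^\top v=0$. Each open hemisphere therefore contains a local maximizer.

Now let $\phi$ be stable. Then $\lambda=V(\phi)\ge b\ell_1$, so $\phi$ is off the equator, say $\phi^\top v>0$. With $x=Y\psi$, the function
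$$V(\psi)-a\psi^\top C\psi=\min_c\Big\{ac^2-\frac{a-b}n\sum_i(x_i-\bar x-c)_-^2\Big\}$$
is concave. Since $\lambda>a\ell_2$, the function $V(\psi)-\lambda|\psi|^2$ is strictly concave on $\{\psi^\top v=1\}$. It has a critical point with value zero at $\phi/\phi^\top v$. So $\phi$ is the unique maximizer of $V$ on its hemisphere. ∎

## 3 Stable solutions with a known centre

Suppose the data are symmetric about the origin, and we use this known centre in place of the expectile. Let $N_0$ count the unit vectors $\phi$ that are leading eigenvectors of $\sum_iw(\phi^\top Y_i)Y_iY_i^\top$. The proof below uses the sign-flipping idea of Wendel (1962).

**Theorem 3.1.** *Let $Y_1,\dots,Y_n$ be independent, each with a density symmetric about the origin. Then $\mathsf EN_0=2$ for all $n$, $p$ and $\tau$.*

*Proof.* Fix $S$ and put $M=\sum_iw_i^SY_iY_i^\top$. A standard Gaussian matrix almost surely has a simple leading singular value, and its leading left singular vector has no zero entry. The exceptional matrices thus form a Lebesgue null set. Applying this to $\operatorname{diag}(w^S)^{1/2}Y$, we see that almost surely $M$ has exactly two leading unit eigenvectors, and neither is orthogonal to any $Y_i$.

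Now flip the signs of the observations independently at random. This changes neither their law nor $M$. For each of the two eigenvectors, exactly one of the $2^n$ flips makes $S$ the set of positive scores. So $S$ contributes $2\cdot2^{-n}$ to $\mathsf EN_0$. Sum over $S$. ∎

## 4 Stable solutions with the expectile as centre

In Sections 4 and 5, the entries of $Y$ are independent $\mathrm N(0,1)$, and $n\to\infty$ with $p/n\to\gamma\in(0,\infty)$.

### 4.1 The growth rate

We summarize residuals by the averages of
$$T(r)=\big(1\{r>0\},\,r_+,\,r_-,\,r_+^2,\,r_-^2\big).$$
For $\theta\in\mathbb R^5$ and $f=c_0+c^\top T$, write $\langle f\rangle=c_0+c^\top\theta$. Put
$$\delta=\langle1\{r>0\}\rangle,\quad\lambda=\langle wr^2\rangle,\quad U=\langle w^2r^2\rangle,\quad s=\langle r^2\rangle-\langle r\rangle^2 .$$
The expectile equation defines the hyperplane $\mathcal H=\{\theta:\langle wr\rangle=0\}$. The entropy of $\theta$ is
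$$h(\theta)=\inf_{\eta\in\mathbb R^5}\Big\{\eta^\top\theta+\log\int\exp\{-\eta^\top T(r)\}\,dr\Big\}.$$
It is concave and upper semicontinuous, and equals $-\infty$ outside the closed convex hull of the range of $T$. If $f$ is as above and $\exp(-f)$ is a probability density, then
$$h(\theta)\le\langle f\rangle,\tag{1}$$
with equality when $\theta$ is the mean of $T$ under this density.

Laplace densities give $h\le1+\log(2\langle|r|\rangle)$. On $\mathcal H$ we have $\langle|r|\rangle=\langle r_+\rangle/b=\langle r_-\rangle/a$, so by Cauchy–Schwarz
$$h(\theta)\le1+\log(2/b)+\tfrac12\log\{\min(\delta,1-\delta)\langle r^2\rangle\}.\tag{2}$$

Next we recall some random matrix theory. Let $M_n=(aW_1+bW_2)/n$, where $W_1,W_2$ are independent standard Wishart matrices of dimension $p-1$, with $\delta n+o(n)$ and $(1-\delta)n+o(n)$ degrees of freedom. The spectral distribution of $M_n$ converges to a law $\mu_\delta$ (Marchenko and Pastur, 1967). For $0<\delta<1$, the strictly convex function
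$$z_\delta(g)=\frac\gamma g+\frac{\delta a}{1-ag}+\frac{(1-\delta)b}{1-bg},\qquad0<g<1/a,$$
has a minimizer $g_\delta$, with minimum $\lambda_\delta\ge a\gamma+b$. We use the following facts (Silverstein and Choi, 1995; Bai and Silverstein, 1998).

- The support of $\mu_\delta$ has right endpoint $\lambda_\delta$, and the largest eigenvalue of $M_n$ converges to it.
- For $\lambda>\lambda_\delta$, the root of $z_\delta(g)=\lambda$ in $(0,g_\delta)$ equals $\gamma\int(\lambda-t)^{-1}\mu_\delta(dt)$.

Define
$$\Omega(\delta,\lambda)=\gamma\int\log(\lambda-t)_+\,\mu_\delta(dt),$$
$$\Gamma(\theta)=h(\theta)-\tfrac12\log2\pi-\frac s2+\frac\gamma2\{1-\log(\gamma U)\}+\Omega(\delta,\lambda),$$
with $\Gamma=-\infty$ where $h=-\infty$. On $\mathcal H$, finiteness of $\Gamma$ requires $0<\delta<1$ and $\lambda\ge\lambda_\delta$.

**Theorem 4.1.** *We have*
$$\lim_{n\to\infty}\frac1n\log\mathsf EN=\Theta(\tau,\gamma):=\sup_{\theta\in\mathcal H}\Gamma(\theta).$$
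*Moreover, for closed $\mathcal F\subset\mathcal H$, the expected number of stable solutions with $n^{-1}\sum_iT(r_i)\in\mathcal F$ has upper growth rate at most $\sup_{\mathcal F}\Gamma$.*

The proof rests on two lemmas. Write $\det_+M$ for $\det M$ if $M\succeq0$, and for zero otherwise.

**Lemma 4.1.** *Let $x\in\mathbb R^n$ and $G\in\mathbb R^{n\times(p-1)}$ be independent and standard Gaussian. Put $Q=Q_{S(x)}$ and $u=Qx$, and let $P$ project onto $u^\perp$. Then*
$$\mathsf EN=|\mathbb S^{p-1}|\;\mathsf E\,\frac{\det_+\{(x^\top Qx)I-G^\top PQPG\}}{(2\pi|u|^2)^{(p-1)/2}} .$$

*Proof.* Fix $S$ and let $Q=Q_S$. Consider triples $(\phi,x,B)$ with $|\phi|=1$, $u=Qx\ne0$, and $B\in\mathbb R^{n\times p}$ satisfying $B\phi=0$ and $B^\top u=0$. They form a manifold of dimension $np$. Map a triple to $Y=x\phi^\top+B$. The preimages of $Y$ correspond to the unit eigenvectors of $C_S$ with nonzero eigenvalue. Such an eigenvector is leading exactly when $B^\top QB\preceq(x^\top Qx)I$.

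To find the Jacobian, put $dx'=dx-B\,d\phi$. Differentiating the constraints gives $(dY)\phi=dx'$, and shows that the component of $(dY)^\top u$ in $\phi^\perp$ is
$$\{(x^\top Qx)I-B^\top QB\}\,d\phi-B^\top Q\,dx' .$$
The block of $dB$ in $u^\perp\otimes\phi^\perp$ is free and enters only the same block of $dY$. The differential is therefore triangular. Its determinant is, up to sign, that of $\{(x^\top Qx)I-B^\top QB\}/|u|$ on $\phi^\perp$.

Finally, $|Y|_F^2=|x|^2+|B|_F^2$. So the density of $Y$ is $(2\pi)^{-(p-1)/2}$ times the Gaussian densities of $x$ and $B$. Apply the area formula to the triples with $S(x)=S$ and $\phi$ leading, and sum over $S$. ∎

**Lemma 4.2.** *If $\lambda_n\to\lambda>0$, then $\limsup n^{-1}\log\mathsf E\det_+(\lambda_nI-M_n)\le\Omega(\delta,\lambda)$. If also $0<\delta<1$ and $\lambda>\lambda_\delta$, the limit exists and equals $\Omega(\delta,\lambda)$.*

*Proof.* Put $f(t)=\log\{\varepsilon+(\lambda-t)_+\}$. For large $n$ the determinant is at most $\exp\operatorname{tr}f(M_n)$. Since $t\mapsto f(t^2)$ is Lipschitz, $\operatorname{tr}f(M_n)$ is a Lipschitz function of the underlying Gaussian entries, with constant bounded in $n$ (Guionnet and Zeitouni, 2000). Gaussian concentration gives
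$$\log\mathsf E\exp\operatorname{tr}f(M_n)\le\mathsf E\operatorname{tr}f(M_n)+O(1).$$
Divide by $n$, and let $n\to\infty$ and then $\varepsilon\to0$.

In the second case, the spectrum stays a fixed distance below $\lambda$ with probability tending to one. So $n^{-1}\log\det_+\to\Omega$ in probability, which gives the lower bound. ∎

*Proof of Theorem 4.1.* We estimate in turn the integrand of Lemma 4.1, its tails, and the volume belonging to each $\theta$. Write $\theta(r)=n^{-1}\sum_iT(r_i)$. For this moment vector, $x^\top Qx=n\lambda$ and $|u|^2=nU$.

Let $m=|S(x)|$. The ordered eigenvalues of $PQP$ are at most those of $\operatorname{diag}(w^S)$. The two quadratic forms agree on vectors whose parts on $S$ and on $S^c$ are each orthogonal to $\mathbf 1$ and $u$. So the eigenvalues of $PQP$ dominate $(m-2)_+$ copies of $a$ and $(n-m-2)_+$ copies of $b$.

Since $\det_+$ is monotone and $G$ is rotation invariant, Lemma 4.2 applies from both sides. Also $|\mathbb S^{p-1}|=\exp\{\frac p2(1+\log(2\pi/p))+o(n)\}$. Hence, as $\theta(r)\to\theta$, the integrand averaged over $G$ has growth rate at most
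$$\frac\gamma2\{1-\log(\gamma U)\}+\Omega(\delta,\lambda),$$
with equality if $0<\delta<1$ and $\lambda>\lambda_\delta$.

For the tails, note that $\lambda^2/U\le\langle r^2\rangle\le\lambda/b\le as/b$. The integrand is thus at most $(Ks)^{(p-1)/2}$ for a constant $K$, and $ns\sim\chi^2_{n-1}$. The contribution of $s\notin[1/M,M]$ has a growth rate tending to $-\infty$ as $M\to\infty$. What remains is a compact set of $\theta$ on which $U>0$.

For the volume, write $|x|^2=ns+n\bar x^2$. Both the integrand and $s$ are constant on lines parallel to $\mathbf 1$. Integrating along these lines, we may replace $\exp(-n\bar x^2/2)$ by
$$(2\pi/n)^{1/2}(2\alpha)^{-1}1\{|e(x)|\le\alpha\},$$
for any fixed $\alpha>0$. By Cramér's theorem (Dembo and Zeitouni, 1998), the volume of $\{x:|\theta(x)-\theta|<\varepsilon\}$ has a growth rate tending to $h(\theta)$ as $\varepsilon\to0$.

We must pass from $\theta(x)$ to $\theta(r)$. Within a ball of radius $O(\sqrt n)$, the points with more than $\varepsilon n$ coordinates in $[-\alpha,\alpha]$ have volume at most $(K\alpha^\varepsilon)^n$. This is negligible as $\alpha\to0$. For the other points with $|e(x)|\le\alpha$, we have $|\theta(r)-\theta(x)|\le\varepsilon+O(\alpha)$. Moreover $|e(x)|\le|\sum_iw(x_i)x_i|/(bn)$, so $|e(x)|\le\alpha$ holds automatically when $\theta(x)$ is close enough to $\mathcal H$. The local volume rate for $\theta(r)$ at $\theta\in\mathcal H$ is therefore also $h(\theta)$.

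The Gaussian density contributes $-\frac12\log2\pi-s/2$. A finite cover now gives the upper bounds, and we obtain the lower bound $\Gamma(\theta)$ whenever $\lambda>\lambda_\delta$. Points with $\lambda=\lambda_\delta$ are reached by scaling $r$ by $1+\varepsilon$, which preserves $\mathcal H$ and $\delta$ and increases $h$, $\lambda$ and $\Omega$. ∎

### 4.2 Positivity of the growth rate

**Theorem 4.2.** *For every $\tau\in(1/2,1)$ and every $\gamma\in(0,\infty)$, we have $\Theta(\tau,\gamma)>0$.*

We outline the proof first. We free the root $g$ and obtain a function $\Psi(\theta,g)$. It is easy to make $\Psi$ positive near the larger root of $z_\delta(g)=\lambda$, but only the smaller root counts stable solutions. We then show that the maximum of $\Psi$ over a suitable region lies where the two roots merge.

For $0<g<1/a$, put $v=Ug^2/\gamma$ and
$$\Psi(\theta,g)=h(\theta)-\tfrac12\log2\pi-\frac s2+\lambda g+\langle\log(1-wg)\rangle-\frac\gamma2(1+\log v).$$
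Then $\partial_g\Psi=\lambda-z_\delta(g)$.

If $\lambda\ge\lambda_\delta$ and $g\le g_\delta$ solves $z_\delta(g)=\lambda$, then
$$\Omega=\lambda g+\langle\log(1-wg)\rangle-\gamma\log(g/\gamma)-\gamma .$$
Indeed, both sides have derivative $g$ in $\lambda$, and their difference vanishes as $\lambda\to\infty$. Thus
$$\Gamma(\theta)=\Psi(\theta,g)\quad\text{at the smaller root }g.\tag{3}$$

We use the change of variable
$$y=(1-wg)r,\qquad\omega=\frac{wg}{1-wg},$$
so that $gwr=\omega y$ and $r=(1+\omega)y$. It is a version of the proximal map used in high-dimensional regression (El Karoui et al., 2013). Throughout, $Z$ is standard normal.

**Lemma 4.3.** *For $\theta\in\mathcal H$,*
$$\Psi(\theta,g)\le\frac\gamma2(v-1-\log v).\tag{4}$$
*Equality holds at the moment vector $\theta_g$ obtained from $y=Z-e_g$, where $e_g$ is chosen so that $\mathsf E\,\omega y=0$.*

*Proof.* Put $e=-\langle r\rangle$. Apply (1) to the density
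$$(2\pi)^{-1/2}(1-wg)\exp\{-(r+e-gwr)^2/2\}.$$
On $\mathcal H$ we have $\langle(r+e-gwr)^2\rangle=s-2g\lambda+g^2U$, which gives (4). For $\theta_g$ we have $\langle wr\rangle=0$ and $\langle r\rangle=-e_g$. So this density is the law of $r$, and (1) is an equality. ∎

**Lemma 4.4.** *The function $\Psi$ has no finite local maximum on $\mathcal H\times(0,1/a)$ with $v<1$.*

*Proof.* Suppose $(\theta,g)$ is one. Put $\alpha=1/v-1>0$ and $e=-\langle r\rangle$.

The function $h$ is concave, $\Psi-h$ is smooth, and $\mathcal H$ meets the interior of the domain of $h$, for example at $\theta_g$. Hence $\theta$ maximizes $h(\theta')-\eta^\top\theta'$ over $\mathbb R^5$, where $-\eta$ is the gradient of $\Psi-h$ plus a normal vector of $\mathcal H$. By convex duality, $\eta$ attains the infimum defining $h(\theta)$. For some multiplier $\zeta$,
$$\exp(-\eta^\top T)\propto(1-wg)\exp\Big\{-\frac{r^2}2-er+gwr^2-\frac{g^2w^2r^2}{2v}-\zeta wr\Big\}.$$
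In the variable $y$, this density is proportional to
$$\exp\Big\{-\frac{(y+e)^2}2-\frac\alpha2\omega^2y^2-\beta\omega y\Big\}$$
for some $\beta$. It is continuous and has Gaussian tails. The infimum is therefore attained at an interior point, so $\theta$ is the moment vector of this law. In particular $\mathsf E\,\omega y=0$ and $\mathsf Ey=-e$.

Integration by parts against the functions $1$ and $\omega y$ gives
$$\alpha\,\mathsf E\omega^2y+\beta\,\mathsf E\omega=0,\qquad
\mathsf E\omega=\mathsf E\omega y^2+\alpha\,\mathsf E\omega^3y^2+\beta\,\mathsf E\omega^2y .$$
The equation $\partial_g\Psi=0$ reads $\mathsf E\omega(1+\omega)y^2=\gamma+\mathsf E\omega$. Since $\gamma=(1+\alpha)\mathsf E\omega^2y^2$, it becomes
$$\mathsf E\omega=\mathsf E\omega y^2-\alpha\,\mathsf E\omega^2y^2 .$$
Combining the three identities yields
$$\alpha\Big\{\mathsf E\omega^2y^2+\mathsf E\omega^3y^2-\frac{(\mathsf E\omega^2y)^2}{\mathsf E\omega}\Big\}=0 .$$
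By Cauchy–Schwarz the bracket is at least $\mathsf E\omega^2y^2>0$. This contradicts $\alpha>0$. ∎

*Proof of Theorem 4.2.* Let $\mathcal K$ be the set of $(\theta,g)$ with
$$\theta\in\mathcal H,\quad h(\theta)>-\infty,\quad\lambda\ge\lambda_\delta,\quad g_\delta\le g<1/a,\quad v\le1 .$$

First, $\Psi$ is positive somewhere on $\mathcal K$. Along the curve $(\theta_g,g)$ we have $\gamma v=\mathsf E\omega^2y^2$. This tends to zero as $g\to0$. It tends to infinity as $g\to1/a$, because $e_g\to\infty$. Let $g_0$ be the first point where $v=1$.

Stein's identity gives $\mathsf E\omega y^2=\mathsf E(\omega y)Z=\mathsf E\omega$, so $\lambda=z_\delta(g_0)$ there. Further, $\omega y$ is a function of $Z$ with mean zero and derivative $\omega$. It is not affine, since $a\ne b$. The strict Gaussian Poincaré inequality gives
$$g_0^2z_\delta'(g_0)=\mathsf E\omega^2-\gamma=\mathsf E\omega^2-\mathsf E\omega^2y^2>0.\tag{5}$$
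Thus $g_0>g_\delta$ and $\lambda>\lambda_\delta$. For $g$ slightly below $g_0$, the point $(\theta_g,g)$ lies in $\mathcal K$ and has $v<1$. By Lemma 4.3, $\Psi>0$ there.

Second, $\Psi$ attains its maximum on $\mathcal K$. The condition $g\ge g_\delta$ implies $ag/(1-ag)\ge\sqrt\gamma$. With $v\le1$ this bounds $U$, and hence $\theta$. Also $U\ge b\lambda\ge b^2$. So $\Psi\le K+h(\theta)+\delta\log(1-ag)$ for a constant $K$. By (2), the condition $\Psi\ge0$ keeps $\delta$ away from $0$ and $1$, and then keeps $g$ away from $1/a$. Upper semicontinuity gives a maximizer $(\theta,g)$.

At the maximizer $\Psi>0$, so $v<1$ by (4). Suppose $\lambda>\lambda_\delta$. Then $\partial_g\Psi>0$ at $g_\delta$, so $g>g_\delta$. No inequality constraint is active, contrary to Lemma 4.4.

Hence $\lambda=\lambda_\delta$, and $\Psi(\theta,\cdot)$ is nonincreasing. By (3),
$$\Theta\ge\Gamma(\theta)=\Psi(\theta,g_\delta)\ge\Psi(\theta,g)>0.\qquad∎$$

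Inequality (5) shows where the centre matters. With a known centre we would have $y=Z$, and then $\mathsf E\omega^2=\mathsf E\omega^2y^2$ by symmetry, in agreement with Theorem 3.1.

## 5 Bounds for typical samples

An expectation can be driven by rare samples. We now show that exponential growth is typical when the level is extreme or $\gamma$ is large. Put
$$k=\frac{2\tau-1}{1-\tau},\qquad A=\gamma k^2,\qquad L=\log A,\qquad\sigma=\frac L{\gamma k},$$
so that $\gamma\sigma^2=L^2/A$.

**Theorem 5.1.** *There is an absolute constant $K$ such that, if $A\ge K$ and $\sigma\le1/K$, then with probability tending to one*
$$0.4\,\frac{\log^2A}A\le\frac1n\log N\le K\,\frac{\log^2A}A .$$

The hypotheses hold for any fixed $\tau$ once $\gamma$ is large, and for any fixed $\gamma$ once $\tau$ is close to one. In the proof, $K$ denotes varying absolute constants. An $o(1)$ term is one that vanishes when first $n\to\infty$, and then $A\to\infty$ and $\sigma\to0$.

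We work with the dual objective
$$R(u)=\frac{|Y^\top u|^2}{|u|^2+k|u_-|^2},\qquad0\ne u\perp\mathbf 1 .$$

**Lemma 5.1.** *If $u\neq0$ is the weighted residual of a unit vector $\phi$, then $nV(\phi)\le aR(u)$, with equality when $\phi$ is stable. Distinct rays of local maximizers of $R$ with $R>0$ give distinct stable solutions.*

*Proof.* We have $u^\top Y\phi=nV(\phi)$ and $|u|^2+k|u_-|^2=anV(\phi)$. Cauchy–Schwarz gives the inequality, with equality when $Y^\top u$ is parallel to $\phi$.

At a local maximizer $u$ of $R$, the first order condition is $(YY^\top u)_i=aR(u)u_i/w(u_i)+c$. So the weighted residual of $\phi=Y^\top u/|Y^\top u|$ is a positive multiple of $u$, and $\phi$ determines the ray. Weighted residuals depend continuously on the direction. Hence $nV(\psi)\le aR(u)=nV(\phi)$ for unit $\psi$ near $\phi$, and Proposition 2.1 applies. ∎

We also use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1), together with Gaussian concentration. Let $\xi\sim\mathrm N(0,I_n)$, and let $\mathcal T$ be a deterministic subset of the unit ball. With probability tending to one,
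$$|Y^\top y|\le\sqrt p\,|y|+K\,\mathsf E\sup_{y'\in\mathcal T}|\xi^\top y'|+n^{1/4}\qquad\text{for all }y\in\mathcal T.\tag{6}$$
Finally, put $\tilde\xi_i=(|\xi_i|-\sqrt{2L})_+$. Then
$$|\xi^\top y|\le\sqrt{2L}\,\|y\|_1+|\tilde\xi|\,|y|,\qquad\mathsf E\tilde\xi_i^2\le1/A.\tag{7}$$

*Proof of Theorem 5.1, upper bound.* A unit vector $u\perp\mathbf 1$ has $\|u\|_1\le2\sqrt n\,|u_-|$. Apply (6) and (7) to the finitely many sets of such vectors with $|u_-|^2\le j/A$, for $1\le j\le\lceil A\rceil$. With probability tending to one, every such $u$ satisfies
$$|Y^\top u|/\sqrt p\le1+K(t\sqrt\sigma+\sigma),\qquad t^2=k|u_-|^2 .$$
If $R(u)\ge p$, the left side is at least $\sqrt{1+t^2}$. For small $\sigma$ this forces $t^2\le K\sigma$, and then $|Y^\top u|^2/p\le1+K\sigma$.

The weighted residual of a stable solution has $|Y^\top u|=n\lambda$, $|u|^2=nU$ and $R(u)=n\lambda/a$. So with probability tending to one, every stable solution has its moment vector in
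$$\mathcal F=\{\lambda\le a\gamma+b/2\}\cup\{\lambda^2\le(1+K\sigma)\gamma U\}.$$
On the first set $\Gamma=-\infty$, since $\lambda_\delta\ge a\gamma+b$.

Consider a point of the second set where $\Gamma$ is finite. The root in (3) satisfies $\gamma/\lambda\le g\le1/a$. Since $U\le a\lambda$,
$$\frac{\gamma U}{\lambda^2}\le v\le\frac{\lambda^2}{\gamma U}.$$
Thus $|v-1|\le K\sigma$, and (4) gives $\Gamma\le K\gamma\sigma^2$. Theorem 4.1 and Markov's inequality finish the proof. ∎

For the lower bound we find small groups of observations whose sum is unusually long, and trap a local maximum near each. These groups resemble the large average submatrices of Bhamidi, Dey and Nobel (2017). The device of strengthening a weak second moment bound by concentration goes back to Frieze (1990).

*Proof of Theorem 5.1, lower bound.*

*Step 1: a neighbourhood for each group.* Let $m=\lceil3nL/A\rceil$ and $\delta=m/n$, so that $k\delta=\{3+o(1)\}\sigma$. For $|S|=m$, define the unit vector
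$$u_S=\frac{\mathbf 1_S-\delta\mathbf 1}{\sqrt{n\delta(1-\delta)}} .$$
Its entries off $S$ equal $-c$, where $c^2=\delta/\{n(1-\delta)\}$.

For $y\perp\mathbf 1,u_S$, put
$$H(y)=\sum_{i\notin S}\big\{\min(y_i,c)^2+2c(y_i-c)_+\big\}.$$
Since $\sum_{i\notin S}y_i=0$, we have
$$|(u_S+y)_-|^2\ge\sum_{i\notin S}(c-y_i)_+^2=\delta+H(y).\tag{8}$$
Let $\varepsilon$ be a small absolute constant, and set
$$\mathcal U=\{y\perp\mathbf 1,u_S:\ |y|^2+H(y)/\delta\le\varepsilon^2\}.$$
Call $S$ *good* if

1. $|Y^\top u_S|^2=p(1+\beta\sigma)$ with $3.2\le\beta\le4$;
2. $R(u_S+y)\le R(u_S)-p\sigma\varepsilon^2/20$ on the boundary of $\mathcal U$.

For a good set, the maximum of $R$ on $u_S+\mathcal U$ is interior. By scale invariance it is a local maximum on $\mathbf 1^\perp$.

*Step 2: given the first condition, the second has probability tending to one.* Split $y\in\mathcal U$ into its part on $S$ and the two parts $\min(y_i,c)$ and $(y_i-c)_+$ off $S$. By (7),
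$$|\xi^\top y|\le\sqrt{2L}\,\frac{H(y)}{2c}+|\xi_S|+\sqrt\delta\,|\xi|+|\tilde\xi| .$$
The last three terms total at most $4\sqrt{\delta n}=o(\sigma\sqrt p)$, both in expectation and with probability tending to one. Also $c\sqrt p=\{1+o(1)\}\sqrt{3L}/k$. Hence, uniformly on $\mathcal U$,
$$2|\xi^\top y|/\sqrt p\le\sqrt{2/3}\;kH(y)+o(\sigma),\qquad kH(y)\le3\varepsilon^2\sigma+o(\sigma).\tag{9}$$

Condition on $Y^\top u_S$. The restriction of $Y^\top$ to $u_S^\perp$ remains standard Gaussian. So $y^\top YY^\top u_S=|Y^\top u_S|\,\xi^\top y$ for a standard Gaussian $\xi$. By (6) and (9), also
$$|Y^\top y|^2/p\le|y|^2+K\varepsilon^3\sigma+o(\sigma).$$
Together with (8) and $\sqrt{2/3}<0.82$, this gives
$$\frac{R(u_S+y)}p-1\le\frac{(\beta-3)\sigma-0.18\,kH(y)+K\varepsilon^3\sigma}{1+|y|^2}+o(\sigma).$$
On the other hand, $R(u_S)/p-1=(\beta-3)\sigma+o(\sigma)$. On the boundary of $\mathcal U$, the difference is at least $\frac12(0.2\varepsilon^2-K\varepsilon^3)\sigma-o(\sigma)$. For small $\varepsilon$ this proves the claim.

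*Step 3: counting good sets.* Let $X$ be their number. We express all exponents in units of $p\sigma^2$, up to $o(1)$.

There are $\binom nm$ sets, which has exponent $3$. By the chi-square tail, the first condition has probability with exponent $-3.2^2/4=-2.56$. So $\mathsf EX$ has exponent $0.44$.

Given $S$, at most $2^m\binom n{(1-j)m}$ sets $S'$ have $|S\cap S'|=jm$. This has exponent at most $3(1-j)$. For such a pair, $q=u_S^\top u_{S'}=j+o(1)$, and
$$|Y^\top u_S|^2+|Y^\top u_{S'}|^2\sim(1+q)\chi^2_p+(1-q)\tilde\chi_p^2$$
with independent terms. By Chernoff's bound, the probability that this is at least $2p(1+3.2\sigma)$ has exponent at most $-5.12/(1+j^2)$.

Since $j^2/(1+j^2)\le j/2$, the exponent of $\mathsf EX^2$ is at most
$$\max_{0\le j\le1}\Big\{6-3j-\frac{5.12}{1+j^2}\Big\}=0.88 .$$
The Paley–Zygmund inequality gives $\mathsf P(X\ge\mathsf EX/2)\ge\exp\{-o(p\sigma^2)\}$.

*Step 4: passing to a typical sample.* By Gaussian isoperimetry, with probability tending to one $Y$ lies within Frobenius distance $o(\sigma\sqrt p)$ of a matrix with at least $\mathsf EX/2$ good sets. Such a perturbation changes $\sqrt{R/p}$ uniformly by $o(\sigma)$. A positive gap in the second condition therefore survives, and each of these sets traps a local maximizer for $Y$.

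If $S$ and $S'$ trap the same ray, the angle between $u_S$ and $u_{S'}$ is at most $2\varepsilon$. Then $1-j\le2\varepsilon^2$, so the number of sets sharing a ray has exponent at most $6\varepsilon^2$. By Lemma 5.1,
$$\log N\ge\{0.44-6\varepsilon^2-o(1)\}\,p\sigma^2 .$$
Taking $\varepsilon$ small completes the proof. ∎

## 6 Application to the PrincipalExpectile algorithm

Tran et al. (2014) report that about 20% of their runs alternate between two sets of weights, at every sample size and despite restarts. They suggest close eigenvalues as a possible cause. We show that a failure rate of this size arises with any spectral gap, from the choice between the two signs of an eigenvector.

Fix $p$, and let $Y_i\sim\mathrm N(\mu,\Sigma)$ be independent. Assume that $\Sigma\succ0$ has a simple leading eigenvalue $\ell$, with unit eigenvector $v$. Let $\phi^{(t+1)}$ be the leading unit eigenvector of $C_{S(Y\phi^{(t)})}$, oriented so that $d^\top\phi^{(t+1)}\ge0$ for a fixed $d\neq0$. Let $e$ be the $\tau$-expectile of $Z$, and put
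$$\psi(z)=w(z-e)(z-e),\qquad\rho_\tau=-\frac{\mathsf E\,\psi(Z)\psi(-Z)}{\mathsf E\,\psi(Z)^2}.$$

**Proposition 6.1.** *Suppose $d^\top v=0$. Consider the event that $\phi^{(t)\top}\phi^{(t+1)}<0$ for every starting vector and every $t\ge1$. As $n\to\infty$, its probability tends to $\arccos(\rho_\tau)/(2\pi)$.*

*Proof.* Take $\mu=0$. The matrix $C_{S(Y\phi)}$ is a smooth function of the sample means of $w_i$, $w_iY_i$ and $w_iY_iY_i^\top$. Here $w_i=w\{\phi^\top Y_i-c(\phi^\top\Sigma\phi)^{1/2}\}$, and $c$ is the standardized sample expectile. Indexed by $(\phi,c)$, these are half-space indicators times fixed polynomials, up to affine changes. They form a Donsker class (van der Vaart and Wellner, 1996). The expectile equation has slope at least $b$ in absolute value, so $c=e+O_P(n^{-1/2})$ uniformly in $\phi$.

The population version of the matrix is
$$\alpha(c)\Sigma+\beta(c)\frac{\Sigma\phi\phi^\top\Sigma}{\phi^\top\Sigma\phi},$$
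where $\alpha=\mathsf Ew$, $\beta=\mathsf EwZ^2-(\mathsf EwZ)^2/\mathsf Ew-\mathsf Ew$ and $w=w(Z-c)$. Stein's identity gives $\beta(e)=0$. Hence $C_{S(Y\phi)}=\alpha(e)\Sigma+O_P(n^{-1/2})$ uniformly in $\phi$. Every iterate with $t\ge1$ is therefore within $O_P(n^{-1/2})$ of $sv$, for some $s=\pm1$.

Write $Y_i=\sqrt\ell Z_iv+Y_i^\perp$. For $\phi$ this close to $sv$, asymptotic equicontinuity shows that the component of $C_{S(Y\phi)}v$ orthogonal to $v$ is
$$\frac{\sqrt\ell}n\sum_is\,\psi(sZ_i)Y_i^\perp+o_P(n^{-1/2}).$$
By first order perturbation theory, the leading eigenvector near $v$ has inner product $\kappa n^{-1/2}\{\zeta_s+o_P(1)\}$ with $d$. Here $\kappa>0$ is a constant and
$$\zeta_s=n^{-1/2}\sum_is\,\psi(sZ_i)\;d^\top(\ell I-\Sigma)^{-1}Y_i^\perp,$$
with the inverse taken on $v^\perp$.

The next iterate is thus near $\operatorname{sign}(\zeta_s)v$. Up to an event of vanishing probability, the signs alternate exactly when $\zeta_+<0<\zeta_-$. The pair $(\zeta_+,\zeta_-)$ is asymptotically centred normal with correlation $\rho_\tau$, and the stated limit is the probability of this quadrant. ∎

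The leading component in the simulation of Tran et al. is $\sin(2\pi t)$, which vanishes at $t=0$. So the proposition applies to their Gaussian design with independent, identically distributed errors, if eigenvectors are oriented by their value at that point. The limits are close to the rates they report from 500 runs at their largest sample size.

| $\tau$ | 0.900 | 0.950 | 0.975 |
|---|---|---|---|
| $\arccos(\rho_\tau)/(2\pi)$ | 0.17 | 0.20 | 0.22 |
| Reported nonconvergence rate | 0.20 | 0.21 | 0.24 |

We do not know which sign convention their software used, so this is a possible explanation and not a claim about their code. Orienting each eigenvector towards the previous iterate removes this source of failure.

## 7 Summary

We counted the stable solutions of principal expectile analysis, which apart from ties are the local maxima of the $\tau$-variance. There are two under a large spectral gap, and two on average when the data are centred at a known point of symmetry. With the expectile as centre, spherical Gaussian samples have exponentially many on average, at every asymmetric level and every aspect ratio. At extreme levels or large aspect ratios this also holds with probability tending to one, and $n^{-1}\log N$ is of order $A^{-1}\log^2A$. We have not proved that $n^{-1}\log N$ converges in probability to $\Theta(\tau,\gamma)$, and this remains open.
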